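# A Short Analysis of Generalized Bregman Surrogate Algorithms by Random Sparsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** She, Wang and Jin showed that generalized Bregman surrogate algorithms converge at a global rate without convexity or smoothness. For sparse learning, they showed that the fixed points are statistically accurate and that the iterates reach this accuracy geometrically fast. This paper gives a short, self-contained proof of these results. The key observation is that the hard-thresholding penalty of a vector equals the variance plus the expected $\ell_0$ cost of an unbiased random sparsification of it. The uniform bound on the stochastic term, which the original proof imports, then follows from Cauchy–Schwarz and one union bound. The algorithmic part needs one directional derivative along a segment. The proof gives explicit constants and replaces the spectral norm of the design by its largest column norm.

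## 1. Introduction

Mirror descent, iterative thresholding, DC programming and the local linear approximation all minimize an objective $f$ through an iteration of the form

$$
\beta^{(t+1)}\in\arg\min_\beta g(\beta;\beta^{(t)}),\qquad g(\beta;\beta^-)=f(\beta)+\Delta_\psi(\beta,\beta^-), \tag{1}
$$

where $\Delta_\psi$ is a generalized Bregman function. She, Wang and Jin [10] analyzed (1) when neither $f$ nor $\psi$ need be convex or smooth. Their main results are the four theorems of their Section 3. Theorem 2 there is a universal $\mathcal O(1/T)$ bound on the optimization error. Theorems 3–5 treat sparse learning, in the line of [1, 6, 9], and give error bounds for all fixed points, an oracle inequality, and geometric decay of the statistical error.

The hardest step is to bound the stochastic term, uniformly over $\mathbb R^p$, by the prediction error plus the hard-thresholding penalty $P_H$. In [10] this is Lemma A.5, which is deduced from Lemma 4 of She [9]. She's argument is the closest earlier work and the simplest proof known to us. It first shows that an auxiliary nonconvex problem has a global minimizer at which $P_H$ equals the $\ell_0$ penalty. It then bounds the supremum of a sub-Gaussian process over a union of subspaces for each support size, and combines these bounds. The deterministic half of [10] rests on a calculus of iterated Bregman functions.

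We replace the auxiliary problem by an identity. Round every small coordinate of a vector at random, either to zero or to the threshold, so that the mean is preserved. The resulting variance and expected support size add up to exactly $P_H$. Since the stochastic term is linear, its elementary $\ell_0$ bound becomes the $P_H$ bound upon averaging. A Gaussian integral replaces the inequality for suprema, and a single first-order inequality replaces the iterated Bregman calculus.

The ingredients have earlier sources. Passing from sparse vectors to all vectors by averaging is Maurey's empirical method [8]; Oliveira [7] used it in this way for quadratic forms. Our rounding rule appears in gradient compression [13]. Deterministic links between $P_H$ and $\ell_0$ in least squares are given in [4, 11, 15], and the stochastic bound is a relative of null consistency [14]. The Gaussian integral is the device of Hsu, Kakade and Zhang [5], and the weighted union bound is standard in model selection [2]. The error measures and regularity conditions are those of [10], and our final algebraic steps follow that paper. Our contribution is to use the rounding identity for the stochastic term and to obtain a complete short proof from it.

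Section 2 states the two tools. Section 3 states the four theorems and compares them with [10]. Theorems 2 and 3 of [10] are obtained as printed. Theorems 4 and 5 are obtained in the form that their original proofs support, since the printed coefficients need the corrections in Remark 2. Section 4 concludes. Appendix A contains all proofs, and Appendix B shows that the corrections are necessary. The minimax lower bound and the acceleration schemes of [10] are separate results and are not treated.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf D_2(\beta,\gamma)=\|\beta-\gamma\|^2/2$, and $J(\beta)$ for the number of nonzero entries of $\beta$. The design $X\in\mathbb R^{n\times p}$ is fixed, with columns $x_j$ and spectral norm $\|X\|_2$. For $S\subset[p]=\{1,\dots,p\}$, $\Pi_S$ is the orthogonal projection onto the span of $\{x_j:j\in S\}$. A scalar penalty applied to a vector is summed over the coordinates.

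## 2. Basics of surrogates and sparsification

### 2.1. Generalized Bregman functions

**Definition 1.** A function $\psi:\mathbb R^p\to\mathbb R$ is *directionally differentiable* if

$$\psi'(\gamma;h)=\lim_{s\downarrow0}\{\psi(\gamma+sh)-\psi(\gamma)\}/s$$

exists and is finite for all $\gamma,h$. Its *generalized Bregman function* and the symmetrized version are

$$
\Delta_\psi(\beta,\gamma)=\psi(\beta)-\psi(\gamma)-\psi'(\gamma;\beta-\gamma),\qquad 2\bar\Delta_\psi(\beta,\gamma)=\Delta_\psi(\beta,\gamma)+\Delta_\psi(\gamma,\beta).
$$

Throughout, $f$ and $\psi$ are directionally differentiable. The next lemma, a form of the three-point inequality [3], is all we use about the algorithm.

**Lemma 1.** *Let $b$ minimize $g(\cdot;a)$. If $\beta=a$, or $b=a$, or $\psi$ is differentiable at $a$, then*

$$
f'(b;\beta-b)\ge\Delta_\psi(\beta,b)+\Delta_\psi(b,a)-\Delta_\psi(\beta,a). \tag{2}
$$

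### 2.2. The hard-thresholding penalty as an average

For $\lambda>0$, let

$$
P_H(u;\lambda)=(\lambda|u|-u^2/2)\,1_{|u|<\lambda}+(\lambda^2/2)\,1_{|u|\ge\lambda}.
$$

**Definition 2 (Random sparsification).** The *$\lambda$-rounding* of $u\in\mathbb R$ is the following random variable $U$. If $|u|\ge\lambda$, then $U=u$. Otherwise $U=\lambda\,\mathrm{sgn}(u)$ with probability $|u|/\lambda$, and $U=0$ with the remaining probability.

When $|u|<\lambda$, we have $\mathrm{Var}(U)=\lambda|u|-u^2$ and $\lambda^2\,\mathbb P(U\ne0)=\lambda|u|$. When $|u|\ge\lambda$, these quantities are $0$ and $\lambda^2$. In both cases,

$$
\mathbb EU=u,\qquad P_H(u;\lambda)=\frac12\mathrm{Var}(U)+\frac{\lambda^2}2\,\mathbb P(U\ne0). \tag{3}
$$

As in [10], a random vector $\xi\in\mathbb R^n$ is *sub-Gaussian with scale bounded by $\sigma$* if $\mathbb E\exp(\langle\xi,v\rangle^2/\sigma^2)\le2$ for every unit vector $v$. Its coordinates may be dependent. Given positive $\delta,\vartheta,A,\varrho$, put

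$$
m=\delta\wedge\vartheta,\qquad \lambda=A\sigma\sqrt{\frac{\log(ep)}{m\vartheta}},\qquad N(h)=\frac\delta2\|Xh\|^2+\vartheta P_H(\varrho h;\lambda). \tag{4}
$$

**Lemma 2.** *Let $\xi$ be sub-Gaussian with mean zero and scale bounded by $\sigma$. Let $\varrho\ge\max_j\|x_j\|$ and $A\ge4$. There is a random variable $R\ge0$ such that*

$$
\langle\xi,Xh\rangle\le N(h)+R\quad\text{for all }h\in\mathbb R^p, \tag{5}
$$

*with $\mathbb P(R>0)\le(ep)^{-A^2/16}$ and $\mathbb ER\le2\sigma^2/m$.*

## 3. Analysis of the surrogate algorithm

### 3.1. Computational accuracy

The first result needs only directional differentiability.

**Theorem 1** (Theorem 2 of [10]). *Every sequence generated by (1) satisfies, for all $T\ge0$,*

$$
\frac1{T+1}\sum_{t=0}^T(2\bar\Delta_\psi+\Delta_f)(\beta^{(t)},\beta^{(t+1)})\le\frac{f(\beta^{(0)})-f(\beta^{(T+1)})}{T+1}.
$$

### 3.2. Statistical accuracy

A *thresholding function* $\Theta(\cdot;\lambda)$ is odd and nondecreasing, tends to $\infty$ at $\infty$, and satisfies $0\le\Theta(t;\lambda)\le t$ for $t\ge0$. For $u>0$, let $\Theta^{-1}(u)=\sup\{t:\Theta(t;\lambda)\le u\}$. The induced penalty and its concavity number are

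$$
P_\Theta(t;\lambda)=\int_0^{|t|}\{\Theta^{-1}(u)-u\}\,du,\qquad \mathcal L_\Theta=1-\operatorname*{ess\,inf}_{u>0}\frac{d\Theta^{-1}(u)}{du}.
$$

From now on,

$$f(\beta)=l(\beta)+P_\Theta(\varrho\beta;\lambda),\qquad l(\beta)=l_0(X\beta),$$

where the loss is directionally differentiable. Let $\beta^*$ be the statistical truth and $J^*=J(\beta^*)$. We assume that $l_0$ is differentiable at $X\beta^*$, and that the *effective noise* $\xi=-\nabla l_0(X\beta^*)$ is sub-Gaussian with mean zero and scale bounded by $\sigma$. We take $m,\lambda,N$ as in (4) and assume $\varrho\ge\max_j\|x_j\|$. This is weaker than the assumption $\varrho\ge\|X\|_2$ of [10].

For $K\ge0$, define

$$
\Gamma(\beta,\gamma)=\varrho^2\mathcal L_\Theta\mathbf D_2(\beta,\gamma)+N(\gamma-\beta)+P_\Theta(\varrho\beta;\lambda)-P_\Theta(\varrho\gamma;\lambda)-K\lambda^2J(\beta).
$$

Conditions (6), (7) and (9) below are the three regularity conditions of [10], with their common terms collected in $\Gamma$.

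#### 3.2.1. Fixed points

A *fixed point* is any $\hat\beta\in\arg\min_\beta g(\beta;\hat\beta)$. It need not be a local minimizer of $f$.

**Theorem 2** (Theorem 3 of [10]). *Let $A\ge8$ and suppose that*

$$
\Gamma(\beta^*,\gamma)\le2\bar\Delta_l(\beta^*,\gamma)\quad\text{for all }\gamma. \tag{6}
$$

*With probability at least $1-(ep)^{-A^2/64}$, every fixed point satisfies $N(\hat\beta-\beta^*)\le2K\lambda^2J^*$. In particular,*

$$
\mathbf D_2(X\hat\beta,X\beta^*)\le\frac{2KA^2}{m\delta\vartheta}\sigma^2J^*\log(ep),\qquad
P_H(\varrho(\hat\beta-\beta^*);\lambda)\le\frac{2KA^2}{m\vartheta^2}\sigma^2J^*\log(ep).
$$

The second constant is half of that in [10].

For the oracle inequality, let $d$ be a pseudo-metric with $\alpha d^2\le\Delta_{l_0}\le Ld^2$, where $-\infty\le\alpha\le L\le\infty$.

**Theorem 3** (Theorem 4 of [10]). *Let $A\ge4$ and $\beta\in\mathbb R^p$. Suppose that, for some $r\in[0,1)$ with $\omega:=\alpha r/L\ge0$,*

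$$
\Gamma(\beta,\gamma)\le(1+\omega)\Delta_l(\beta,\gamma)\quad\text{for all }\gamma. \tag{7}
$$

*Put $c=(1+r)/(1-r)$ if $\alpha>0$, and $c=1$ otherwise. With $R$ from Lemma 2, every fixed point satisfies*

$$\Delta_l(\hat\beta,\beta^*)\le c^2\Delta_l(\beta,\beta^*)+cK\lambda^2J(\beta)+cR.$$

*Hence, whenever the expectations exist,*

$$
\mathbb E\Delta_l(\hat\beta,\beta^*)\le\mathbb E\big\{c^2\Delta_l(\beta,\beta^*)+cK\lambda^2J(\beta)\big\}+2c\sigma^2/m. \tag{8}
$$

#### 3.2.2. Iterates

**Theorem 4** (Theorem 5 of [10]). *Let $A\ge4$ and let $\psi$ be differentiable. Suppose that, for some $\varepsilon>0$,*

$$
\varepsilon\Delta_\psi(\beta^*,\gamma)+\Gamma(\beta^*,\gamma)\le2\bar\Delta_l(\beta^*,\gamma)\quad\text{for all }\gamma. \tag{9}
$$

*Put $\kappa=1/(1+\varepsilon)$. With probability at least $1-(ep)^{-A^2/16}$, every sequence generated by (1) satisfies, for all $t\ge1$,*

$$
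\Delta_\psi(\beta^*,\beta^{(t)})\le\kappa^t\Delta_\psi(\beta^*,\beta^{(0)})+\frac{\kappa(1-\kappa^t)}{1-\kappa}\Big(K\lambda^2J^*-\min_{1\le s\le t}\Delta_\psi(\beta^{(s)},\beta^{(s-1)})\Big). \tag{10}
$$

**Remark 1 (Scaling).** Coordinates are rounded independently, so only the diagonal of $X^\top X$ enters the variance. This is why column norms suffice, as they do in the deterministic comparisons of [11, 15]. If all columns have norm $\sqrt n$, the theorems allow $\varrho^2=n$, whereas $\|X\|_2^2\ge\max(n,p)$.

**Remark 2 (Comparison with the printed statements).** Theorems 3 and 4 differ from the displays in [10] in three places. Appendix B gives a counterexample for each uncorrected version.

(a) Theorem 5 of [10] omits the factor $1-\kappa^t$ in (10). When the last parenthesis is nonnegative, (10) implies the printed bound. When it is negative, the printed bound can fail.

(b) Theorem 4 of [10] defines $\lambda$ with $\delta\wedge\vartheta$, but its conclusion and its proof use $\delta\wedge2\vartheta$. Defining $\lambda$ with $\delta\wedge2\vartheta$ amounts to replacing $A$ in (4) by a number in $[A/\sqrt2,A]$. For that $\lambda$ and $A\ge4\sqrt2$, (8) gives the printed constants, with $C=4$. For the $\lambda$ of (4), it gives them once $K$ is doubled, which the hypothesis of a sufficiently large $K$ permits. They need not hold for every $K$ satisfying (7).

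(c) Theorem 4 of [10] uses $c=(1+r)/(1-r)$ also when $\alpha\le0$. This follows from (8) if $r=0$ or $\mathbb E\Delta_l(\beta,\beta^*)\ge0$, and it can fail otherwise.

## 4. Summary

The computational and statistical guarantees for generalized Bregman surrogates follow from two elementary facts. The linearization term of the surrogate is affine along each segment that the analysis uses, and the hard-thresholding penalty is an average of a quadratic cost and an $\ell_0$ cost. The first fact removes the need for iterated Bregman functions. The second reduces the stochastic term to finitely many projections of the noise, with no auxiliary optimization problem and no empirical process theory.

## Appendix A. Proofs

### A.1. Proofs of Lemma 1 and Theorem 1

In each of the three cases, $q(x)=\psi'(a;x-a)$ is affine on the segment $[b,\beta]$. In the first two, $a$ is an endpoint of the segment and $\psi'(a;\cdot)$ is positively homogeneous. In the third, $\psi'(a;\cdot)$ is linear.

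Since $b$ minimizes $g(\cdot;a)=f+\psi-\psi(a)-q$, the derivative of this function at $b$ toward $\beta$ is nonnegative. That is,

$$
f'(b;\beta-b)\ge-\psi'(b;\beta-b)-q(b)+q(\beta).
$$

The right side equals that of (2), in which the values of $\psi$ cancel. This proves Lemma 1.

Now take $\beta=a=\beta^{(t)}$ and $b=\beta^{(t+1)}$. Then (2) reads

$$f(a)-f(b)-\Delta_f(a,b)\ge2\bar\Delta_\psi(a,b).$$

Summing over $t$ proves Theorem 1. ∎

### A.2. Proof of Lemma 2

Define

$$
R=\frac1{2m}\max_{S\subset[p]}\big\{\|\Pi_S\xi\|^2-m\vartheta\lambda^2|S|\big\}.
$$

The empty set shows that $R\ge0$. For any vector $v$ with support $S$,

$$
\langle\xi,Xv\rangle=\langle\Pi_S\xi,Xv\rangle\le\frac m2\|Xv\|^2+\frac{\|\Pi_S\xi\|^2}{2m}\le\frac m2\|Xv\|^2+\frac{\vartheta\lambda^2}2J(v)+R. \tag{A.1}
$$

Fix $\xi$ and $h$, and let $U_1,\dots,U_p$ be independent $\lambda$-roundings of $\varrho h_1,\dots,\varrho h_p$. Put $v=U/\varrho$ in (A.1) and average over $U$:

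$$
\langle\xi,Xh\rangle\le\frac m2\|Xh\|^2+\sum_j\Big\{\frac{m\|x_j\|^2}{2\varrho^2}\mathrm{Var}(U_j)+\frac{\vartheta\lambda^2}2\mathbb P(U_j\ne0)\Big\}+R.
$$

Since $m\le\delta$ and $m\|x_j\|^2/\varrho^2\le\vartheta$, identity (3) gives (5).

It remains to bound $R$. We use the standard estimate

$$\mathbb Ee^{\langle\xi,v\rangle}\le e^{\sigma^2\|v\|^2}$$

(cf. [12, Proposition 2.5.2]). To check its constant, let $\mathbb EZ=0$ and $\mathbb Ee^{Z^2}\le2$. For $|s|\le1$, the inequality $e^x\le x+e^{x^2}$ and Jensen's inequality give $\mathbb Ee^{sZ}\le2^{s^2}$. For $|s|>1$, the inequality $sZ\le(s^2+Z^2)/2$ gives $\mathbb Ee^{sZ}\le\sqrt2e^{s^2/2}$. Both bounds are at most $e^{s^2}$.

Let $z$ be a standard Gaussian vector in $\mathbb R^n$, independent of $\xi$. Integrating $\exp\{\langle\xi,\Pi_Sz\rangle/(2\sigma)\}$ in the two orders yields

$$
\mathbb E\exp\frac{\|\Pi_S\xi\|^2}{8\sigma^2}\le\mathbb E\exp\frac{\|\Pi_Sz\|^2}4\le2^{|S|/2}.
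$$

Recall that $m\vartheta\lambda^2=A^2\sigma^2\log(ep)$, and put $w=\sqrt2\,p\,(ep)^{-A^2/8}$. There are at most $p^k$ sets of size $k$. For $x\ge0$, Markov's inequality and a union bound over nonempty $S$ therefore give

$$
\mathbb P(R>4\sigma^2x/m)\le e^{-x}\sum_{k\ge1}w^k\le e^{-x}(ep)^{-A^2/16}.
$$

The last step holds because $A\ge4$ implies $w\le(\sqrt2/e)(ep)^{-A^2/16}<1/5$. Taking $x=0$ bounds $\mathbb P(R>0)$. Integrating over $x$ gives $\mathbb ER\le4\sigma^2/(em)\le2\sigma^2/m$. ∎

### A.3. A basic inequality

The function $\Theta^{-1}$ is nonnegative and nondecreasing, so its increments dominate the integrals of its derivative. Hence $\Theta^{-1}(u)-(1-\mathcal L_\Theta)u$ is nondecreasing on $(0,\infty)$ and has a nonnegative limit at $0$. Its integral over $[0,|t|]$, which is $P_\Theta(t;\lambda)+\mathcal L_\Theta t^2/2$, is therefore convex in $t$.

It follows that $P(\beta):=P_\Theta(\varrho\beta;\lambda)$ is directionally differentiable, with

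$$
P'(\gamma;\beta-\gamma)\le P(\beta)-P(\gamma)+\varrho^2\mathcal L_\Theta\mathbf D_2(\beta,\gamma).
$$

For the loss, the definitions of $\Delta_l$ and $\xi$ give the identity

$$
l'(\gamma;\beta-\gamma)=\Delta_l(\beta,\beta^*)-\Delta_l(\gamma,\beta^*)-\Delta_l(\beta,\gamma)+\langle\xi,X(\gamma-\beta)\rangle.
$$

Adding the two displays, we obtain for all $\beta,\gamma$

$$
\begin{aligned}
f'(\gamma;\beta-\gamma)\le{}&\Gamma(\beta,\gamma)-\Delta_l(\beta,\gamma)-\Delta_l(\gamma,\beta^*)+\Delta_l(\beta,\beta^*)\\
&+K\lambda^2J(\beta)+\langle\xi,X(\gamma-\beta)\rangle-N(\gamma-\beta).
\end{aligned} \tag{A.2}
$$

When $\beta=\beta^*$, the first line on the right is $\Gamma(\beta^*,\gamma)-2\bar\Delta_l(\beta^*,\gamma)$. When $\gamma$ is a fixed point, the left side is nonnegative, by Lemma 1 with $a=b=\gamma$.

### A.4. Proof of Theorem 2

Put $h=\hat\beta-\beta^*$. By (A.2) and (6),

$$N(h)\le K\lambda^2J^*+\langle\xi,Xh\rangle.$$

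Apply Lemma 2 with $(\delta/2,\vartheta/2,A/2)$, which leaves $\lambda$ unchanged and halves $N$. With probability at least $1-(ep)^{-A^2/64}$, we have $\langle\xi,Xh\rangle\le N(h)/2$ for all $h$. On this event, $N(\hat\beta-\beta^*)\le2K\lambda^2J^*$. ∎

### A.5. Proof of Theorem 3

Put $E=\Delta_l(\hat\beta,\beta^*)$, $B=\Delta_l(\beta,\beta^*)$ and $M=K\lambda^2J(\beta)+R$. By (A.2), (7) and (5),

$$
E\le B+\omega\Delta_l(\beta,\hat\beta)+M.
$$

Note that $\Delta_l(\beta,\gamma)=\Delta_{l_0}(X\beta,X\gamma)$ by Definition 1.

If $\alpha\le0$, then either $\omega=0$, or $L<0$ and $\Delta_l\le0$. In both cases $E\le B+M$.

If $\alpha>0$, then $B,E\ge0$, and the triangle inequality for $d$ gives

$$
\omega\Delta_l(\beta,\hat\beta)\le r\alpha d^2(X\beta,X\hat\beta)\le r(\sqrt B+\sqrt E)^2\le r(1+c)B+r(1+1/c)E.
$$

Since $1+r(1+c)=c$ and $1-r(1+1/c)=1/c$, we get $E\le c^2B+cM$. Taking expectations proves (8). ∎

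### A.6. Proof of Theorem 4

Put $E_t=\Delta_\psi(\beta^*,\beta^{(t)})$ and $D_t=\Delta_\psi(\beta^{(t)},\beta^{(t-1)})$, and work on the event $R=0$. Then

$$
E_t+D_t-E_{t-1}\le f'(\beta^{(t)};\beta^*-\beta^{(t)})\le-\varepsilon E_t+K\lambda^2J^*.
$$

The first inequality is Lemma 1, and the second follows from (A.2), (9) and (5). Thus $E_t\le\kappa(E_{t-1}+K\lambda^2J^*-D_t)$. By induction,

$$
E_t\le\kappa^tE_0+\sum_{s=1}^t\kappa^{t-s+1}(K\lambda^2J^*-D_s),
$$

which implies (10). ∎

**Remark A.1.** The appendix of [10] also allows a nondifferentiable $\psi$. It assumes that each $\varphi_a=\Delta_\psi(\cdot,a)$ is directionally differentiable, and adds $(\Delta_\psi-\Delta_{\varphi_a})(\beta^*,\gamma)$ to the left side of (9). The same proof covers this case. The first-order condition $f'(b;\beta-b)\ge-\varphi_a'(b;\beta-b)$ is (2) with $\Delta_{\varphi_a}(\beta,b)$ in place of $\Delta_\psi(\beta,b)$, and the added term cancels the difference.

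## Appendix B. Examples for Remark 2

These examples are not used in the proofs. In each, $X=I_p$, $\varrho=1$, and $\Theta$ is soft thresholding, so that $P_\Theta=\lambda\|\cdot\|_1$ and $\mathcal L_\Theta=0$. The effective noise is zero, which satisfies the noise assumption for any $\sigma>0$.

**(a)** Take $l=\psi=\|\cdot\|^2/2$, $\beta^*=0$, $\delta=\vartheta=1$ and $\varepsilon=1/2$. Condition (9) holds because $P_H\le\lambda\|\cdot\|_1$. From $\beta^{(0)}=(s,0,\dots,0)$ with $s>\lambda$, the next iterate is $((s-\lambda)/2,0,\dots,0)$. Without the factor $1-\kappa^t$, bound (10) at $t=1$ would read

$$(s-\lambda)^2/8\le s^2/3-(s+\lambda)^2/4.$$

This fails for large $s$, whatever $p$ and $A$ are.

**(b)** Take $\beta=\beta^*=(2\lambda,\dots,2\lambda)$, $l=\mathbf D_2(\cdot,\beta^*)$, $\psi=0$, $r=0$, $\delta=1/4$, $\vartheta=1/8$ and $K=3/4$. Condition (7) holds coordinatewise, since $P_H\le\lambda^2/2$ and $\lambda|u|\le3u^2/8+2\lambda^2/3$. The fixed point $(\lambda,\dots,\lambda)$ has error $p\lambda^2/2$. With $\lambda$ as in (4), the printed bound is $3p\lambda^2/8+4C\sigma^2$, which is smaller for large $p$.

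**(c)** Take $p=1$, $l(u)=u^2/2+2\cos u$, $\psi(u)=u^2$, $\beta^*=0$ and $\beta=1$. With the usual distance we may take $\alpha=-1/2$ and $L=\infty$, so that $\omega=0$ for every $r$. Since

$$\Delta_l(1,\gamma)\ge(1-\gamma)^2/2-2|1-\gamma|-4,$$

condition (7) holds with $\delta=\vartheta=1/2$ and any large $K$, independently of $r$. The fixed point $\hat\beta=0$ has error $0$, while $\Delta_l(1,0)=2\cos1-3/2<0$. With $c=(1+r)/(1-r)$, the right side of (8) would tend to $-\infty$ as $r\uparrow1$.
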